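# Sharp Generalization Bounds for Dropout in Bilevel Training Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout has been proposed as a remedy for overfitting in bilevel training, but the accompanying theory concerns only optimization. In a single level problem, dropout limits overfitting because each loss evaluation sees few parameters. In a bilevel problem, the lower level solution averages over all masks and therefore sees all of them. We ask how much of the protection survives. Suppose each of $d$ bounded upper level parameters is kept with probability $p$, and there are $N$ validation samples or tasks. If the lower level has a unique minimizer and satisfies the Polyak–Łojasiewicz inequality, the generalization gap is $O(pd\sqrt{\log(e/p)/N})$, whatever the dimension of the lower level. This rate is minimax optimal, including the logarithm, which is absent from single level problems. Under quadratic growth alone, the optimal rate deteriorates to $\sqrt p\,d/\sqrt N$. We also show, with no convexity or growth condition, that one list of $d\,e^{O(pd/\delta^2)}$ points contains a lower level stationary point of relative accuracy $\delta$ for every value of the upper level variable.

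## 1 Introduction

Many learning tasks choose one set of parameters $\lambda$ according to how well a second set $w$ performs after training. In meta-learning, for example, $\lambda$ holds the shared layers of a network and $w$ is fitted separately to each task. The variable $\lambda$ is large and is selected from few tasks, so it can overfit. Yu et al. (2024) proposed to counter this with dropout. With a random diagonal mask $M$, their model reads

$$\min_{\lambda\in\Lambda}\ \hat\Phi(\lambda):=\frac1N\sum_{t=1}^N\mathbb E_M F(M\lambda,w(\lambda;\eta_t);\eta_t)\quad\text{s.t.}\quad w(\lambda;\eta)\in\arg\min_w\ \mathbb E_M G(M\lambda,w;\eta),\tag{1}$$

where $\eta_1,\dots,\eta_N$ are tasks or validation points. They studied the convergence of a method for (1) and reported better test accuracy. Their analysis does not say whether (1) actually overfits less.

There is a reason for doubt. Without a lower level, one can fix the mask, and the loss then depends on about $pd$ of the $d$ parameters. In (1), fixing the mask in $F$ does nothing to $w(\lambda)$, which is an implicit function of all masks together. The lower level can thus pass the dropped coordinates back to the upper level loss. This leads to our question:

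*How much of the protection that dropout gives against overfitting survives the lower level solve?*

The table summarizes the answer for $\Lambda\subseteq[-1,1]^d$, a 1-Lipschitz loss $F$, a lower level condition number $\kappa\ge1$, and $N\ge d$.

| Lower level | Worst-case excess risk |
|---|---|
| none | $O(pd/\sqrt N)$ |
| Polyak–Łojasiewicz (PL), unique minimizer | $\Theta(\kappa\,pd\sqrt{\log(e/p)/N})$ |
| quadratic growth, unique minimizer | $\Theta(\kappa\sqrt p\,d/\sqrt N)$ |

This paper makes three contributions.

- We show that stationary points of a nonconvex dropout objective have short descriptions (Theorem 1). Their length does not depend on the dimension of $w$, on the smoothness in $w$, or on how long it takes to find them.
- We bound the generalization gap of (1) uniformly in $\lambda$ (Theorem 2). Compared with the bound obtained from Lipschitz continuity of $w(\lambda)$, the required number of samples is multiplied by $O(p\log(e/p))$.
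- We prove that no learner improves on this bound (Theorem 3). We also prove that the improvement disappears if the lower level may have spurious stationary points (Theorem 4).

### 1.1 Related Work

Generalization bounds for single level dropout were given by Wan et al. (2013), McAllester (2013) and Arora et al. (2021), among others. They concern predictors that are explicit functions of the masked weights.

For bilevel problems without dropout, Bao et al. (2021) and Zhang et al. (2026) bound the gap of particular gradient methods through stability. Zhao et al. (2019) cover the set of hyperparameters and use Lipschitz continuity of the trained model's loss. El Khoury et al. (2026) study bilevel least squares with overparameterized networks. We know of no earlier generalization bound for (1). Lipschitz continuity alone gives the last row of the table.

Our proofs use several known ideas. Lemma 1 uses the randomized telescoping of Rhee & Glynn (2015). Lemma 2 is a second order optimality condition for the information bottleneck (Tishby et al., 1999), whose connection with maximal correlation is known (Ahlswede & Gács, 1976; Wu & Fischer, 2020). Conditioning until an information budget runs out also underlies correlation rounding (Raghavendra & Tan, 2012) and private multiplicative weights (Hardt & Rothblum, 2010). We combine scales by chaining mutual information (Asadi et al., 2018; Zhou et al., 2022); see also Zadik (2026). Theorem 1 is an analogue, for nonconvex stationary points, of Maurey's covering of a convex hull (Pisier, 1981). The lower bounds use codes as in Feldman (2016), and sequential gates in the spirit of Carmon et al. (2020).

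## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $I$ for mutual information and $D$ for relative entropy. Logarithms are natural. For a random vector, $\operatorname{Var}Z=\mathbb E\|Z-\mathbb EZ\|^2$. The Gaussian width of a set $W$ is $\omega(W)=\mathbb E\sup_{w\in W}\langle g,w\rangle$, where $g$ is standard Gaussian. Gradients are taken in $w$. The letters $C$ and $c_0$ denote positive absolute constants that may change between lines.

We use four standard facts. For the first two, see Ledoux & Talagrand (1991).

- **(F1)** For i.i.d. $\eta_t$ and independent standard Gaussians $g_t$,
$$\mathbb E\sup_\lambda\Big(\mathbb E\phi(\lambda;\eta)-\tfrac1N\textstyle\sum_t\phi(\lambda;\eta_t)\Big)\le\tfrac{\sqrt{2\pi}}N\,\mathbb E\sup_\lambda\textstyle\sum_tg_t\phi(\lambda;\eta_t).$$
- **(F2)** (Sudakov–Fernique) If centered Gaussian processes satisfy $\mathbb E(Y_s-Y_t)^2\le\mathbb E(Z_s-Z_t)^2$ for all $s,t$, then $\mathbb E\sup Y\le\mathbb E\sup Z$.
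- **(F3)** For any discrete $V$, $\mathbb E\|\mathbb E[g\mid V]\|^2\le2I(g;V)$. This is the Donsker–Varadhan inequality for linear test functions.
- **(F4)** (Gilbert–Varshamov) The set $\{\pm1\}^n$ contains at least $e^{n/8}$ points with pairwise Hamming distances at least $n/4$.

### 2.1 Dropout

A mask is a random $d\times d$ diagonal matrix $M$ with entries in $\{0,1\}$. Let $p_i=\mathbb EM_{ii}$, and let

$$K=\sum_{i=1}^dp_i$$

be the expected number of kept parameters. We assume $K\ge1$. Theorems 1 and 2 allow any dependence among the entries of $M$. In particular, they cover masks that drop whole rows of a weight matrix.

## 3 Overfitting in Dropout Bilevel Problems

Let $\Lambda\subseteq[-1,1]^d$ be closed, and let $\eta_1,\dots,\eta_N$ be i.i.d. Put $\tilde G(\lambda,w;\eta)=\mathbb E_MG(M\lambda,w;\eta)$. The population objective is $\Phi=\mathbb E\hat\Phi$, which we assume is well defined and finite. In meta-learning, every $\eta$ has its own lower level. In hyperparameter tuning, $G$ does not depend on $\eta$.

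**Assumption 1.** *For every $\eta$:*

(i) *$F(\cdot,\cdot;\eta)$ is $L_F$-Lipschitz.*

(ii) *$G(x,\cdot;\eta)$ is continuously differentiable, and $\|\nabla G(x,w;\eta)-\nabla G(x',w;\eta)\|\le L\|x-x'\|$ for all $w$ and all $x,x'\in[-1,1]^d$.*

**Assumption 2.** *For every $\eta$ and $\lambda\in\Lambda$, the function $\tilde G(\lambda,\cdot;\eta)$ has a minimizer $w(\lambda;\eta)$, and*

$$\|\nabla\tilde G(\lambda,w;\eta)\|\ge\mu\|w-w(\lambda;\eta)\|\quad\text{for all }w.$$

We set $\kappa=L/\mu$. Assumption 2 follows from $\mu$-strong convexity. It also follows from the PL inequality $\|\nabla\tilde G\|^2\ge2\mu(\tilde G-\min\tilde G)$ when the minimizer is unique (Karimi et al., 2016). It constrains only the average over masks.

**Remark 1.** Yu et al. (2024) also apply an independent mask $M_w$ to $w$. This case reduces to (1). Let $P=\mathbb EM_w\succ0$, substitute $u=P^{1/2}w$, and replace $G$ by $\mathbb E\,G(x,M_wP^{-1/2}u)$, and likewise $F$. Since $\mathbb E\|M_wP^{-1/2}v\|^2=\|v\|^2$, this preserves $L_F$, $L$ and the modulus of strong convexity. So their Assumptions 2(i), 3(i) and 3(ii), imposed for each $\eta$, imply ours. The constants do not depend on the dropout rates for $w$.

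When a single lower level is under discussion, we omit $\eta$. Assumption 1(ii) gives

$$\|\nabla\tilde G(\lambda,w)-\nabla\tilde G(\lambda',w)\|\le L\Big(\sum_ip_i(\lambda_i-\lambda_i')^2\Big)^{1/2}\le L\sqrt K\,\|\lambda-\lambda'\|_\infty.\tag{2}$$

Thus $L\sqrt K$ is the natural scale for the variation of the gradient over the cube.

## 4 Analysis of Model (1)

The main difficulty is that $w(\lambda)$ may depend on the gradient of $\tilde G$ at arbitrarily many points. We therefore treat $\lambda$ as random and look for a little information about it that predicts the gradient at every point. The first step expresses the gradient as the mean of a function of a short message.

**Lemma 1.** *Suppose Assumption 1(ii) holds. There are a Markov kernel from $\lambda\in[-1,1]^d$ to a discrete variable $X$, and a bounded function $a(X,w)$, such that*

$$\mathbb E[a(X,w)\mid\lambda]=\nabla\tilde G(\lambda,w)-\nabla G(0,w),\qquad\mathbb E[\|a(X,w)\|^2\mid\lambda]\le L^2K.$$

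*Moreover, $I(\lambda;X)\le2K$ for every distribution of $\lambda$.*

The next lemma nearly decorrelates $\lambda$ and $X$ by conditioning.

**Lemma 2.** *Let $\lambda$ take finitely many values, let $X$ be discrete, and let $\tau>0$. There is a finitely valued $U$, independent of $X$ given $\lambda$, such that $\tau I(U;\lambda)\le I(U;X)$ and*

$$\operatorname{Var}\big(\mathbb E[a(X)\mid\lambda]\ \big|\ U=u\big)\le\tau\,\mathbb E\big[\|a(X)\|^2\mid U=u\big]$$

*for every value $u$ and every bounded vector-valued function $a$.*

Together, the two lemmas give

$$I(U;\lambda)\le2K/\tau,\qquad\operatorname{Var}\big(\nabla\tilde G(\lambda,w)\mid U=u\big)\le\tau L^2K\quad\text{for all }u\text{ and }w.\tag{3}$$

Since (3) holds for all $w$, we may choose $w$ after seeing $u$. If each $\tilde G(\lambda,\cdot)$ is bounded below, then $\mathbb E[\tilde G(\lambda,\cdot)\mid U=u]$ is $C^1$ and bounded below, so its gradient takes arbitrarily small values. Hence

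$$\inf_z\ \mathbb E\big[\|\nabla\tilde G(\lambda,z)\|^2\mid U=u\big]\le\tau L^2K.\tag{4}$$

This leads to a statement about arbitrary nonconvex lower levels.

**Theorem 1.** *Suppose Assumption 1(ii) holds and $\tilde G(\lambda,\cdot)$ is bounded below for every $\lambda\in[-1,1]^d$. For every $\delta\in(0,1]$ there is a set $\mathcal N$ with*

$$\log|\mathcal N|\le70K/\delta^2+\log d$$

*such that every $\lambda\in[-1,1]^d$ has some $z\in\mathcal N$ with $\|\nabla\tilde G(\lambda,z)\|\le\delta L\sqrt K$.*

**Remark 2.** Covering the cube would give $d\log(3/\delta)$ instead. The order $K/\delta^2$ is optimal for $\sqrt p\lesssim\delta\lesssim1$ (Appendix D.2).

The theorem also controls overfitting. Suppose $G$ does not depend on $\eta$, Assumption 1(i) holds, $|F|\le B$, and the lower level returns its approximate stationary point from $\mathcal N$. Then the expected uniform gap is at most $2L_FK/\sqrt N+B\sqrt{2\log|\mathcal N|/N}$. Indeed, (8) below gives the first term for each fixed $z$. Bounded differences and a maximum over $z\in\mathcal N$ give the second.

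Under Assumption 2, inequality (4) locates $w(\lambda)$ to accuracy $\kappa\sqrt{\tau K}$. We apply it successively with $\tau=4^{-1},4^{-2},\dots$. All these scales draw on the single budget $I(\lambda;X)\le2K$, so $J$ scales cost only a factor $\sqrt J$.

**Proposition 1.** *Under Assumptions 1(ii) and 2,*

$$\omega(\{w(\lambda):\lambda\in\Lambda\})\le30\,\kappa K\sqrt{\log(ed/K)}.$$

Our main upper bound follows.

**Theorem 2.** *Consider (1), and suppose Assumptions 1 and 2 hold. Then*

$$\mathbb E\sup_{\lambda\in\Lambda}\big(\Phi(\lambda)-\hat\Phi(\lambda)\big)\le\frac{L_FK}{\sqrt N}\Big(2+76\,\kappa\sqrt{\log(ed/K)}\Big).$$

*The same bound holds for $\mathbb E\Phi(\hat\lambda)-\min_\Lambda\Phi$, where $\hat\lambda$ solves (1).*

**Remark 3.** The first term is the single level bound, and the second is the cost of the lower level solve. The bound is uniform in $\lambda$, so it applies to any upper level method after any number of iterations.

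## 5 Lower Bounds

In this section the mask entries are independent with $p_i=p$, so $K=pd$. We assume that $N\ge d$ and that $K$ exceeds a large absolute constant. The constants $L_F,L,\mu>0$ are arbitrary. A learner is any possibly randomized map from $(\eta_1,\dots,\eta_N)$ to $\Lambda$. It knows $F$, $G$ and $\Lambda$.

**Theorem 3.** *There are a set $\Lambda\subseteq\{\pm1\}^d$, a loss $F$, and a smooth $G$ independent of $\eta$ with the following properties. Assumptions 1 and 2 hold, and $\tilde G(\lambda,\cdot)$ satisfies the PL inequality with constant $\mu$ for each $\lambda\in\Lambda$. For every learner $\hat\lambda$, some distribution of $\eta$ gives*

$$\mathbb E\Phi(\hat\lambda)-\min_\Lambda\Phi\ \ge\ c_0L_F\,\kappa\,pd\sqrt{\frac{\log(e/p)}N}.$$

**Remark 4.** The lower level in the proof reads $\lambda$ at about $\log(1/p)$ resolutions. Reading them all at once would violate Assumption 1(ii). It therefore decodes them in order and keeps only a rank one check on each resolution already decoded.

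This effect requires an implicit solution. If $G=\frac\mu2\|w-T(x)\|^2$ with $T$ being $\kappa$-Lipschitz, then $w(\lambda)=\mathbb E\,T(M\lambda)$. Jensen's inequality and (F2) then bound the width by $\kappa K$.

One might expect a well separated global minimizer to be enough for Theorem 2. The next result shows that it is not.

**Theorem 4.** *Replace the inequality in Assumption 2 by quadratic growth:*

$$\tilde G(\lambda,w;\eta)-\min\tilde G(\lambda,\cdot;\eta)\ge\tfrac\mu2\|w-w(\lambda;\eta)\|^2.$$

*Under Assumption 1, both quantities in Theorem 2 are then at most $2L_F(1+\kappa)\sqrt p\,d/\sqrt N$. Conversely, there is such a problem on which every learner has expected excess risk at least $c_0L_F\kappa\sqrt p\,d/\sqrt N$ for some distribution of $\eta$.*

## 6 Conclusion

For PL lower levels, the protection given by dropout survives the lower level solve up to a factor $\sqrt{\log(e/p)}$, and this factor is necessary. For general nonconvex lower levels, it survives for suitably chosen approximate stationary points but can fail for global minimizers.

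Our results concern the dropout objective, not the network evaluated with dropout switched off. The list in Theorem 1 is not constructed efficiently. The example in Theorem 3 is nonconvex. For strongly convex $G$, Appendix D.1 matches Theorem 2 only up to the factor $\sqrt{\log(e/p)}$.

## References

- R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.
- R. Arora, P. Bartlett, P. Mianjy, and N. Srebro. Dropout: Explicit forms and capacity control. *ICML*, 2021.
- A. Asadi, E. Abbe, and S. Verdú. Chaining mutual information and tightening generalization bounds. *NeurIPS*, 2018.
- F. Bao, G. Wu, C. Li, J. Zhu, and B. Zhang. Stability and generalization of bilevel programming in hyperparameter optimization. *NeurIPS*, 2021.
- Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
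- F. El Khoury, E. Pauwels, S. Vaiter, and M. Arbel. On generalization in bilevel least squares with overparameterized neural networks. arXiv:2611.10803, 2026.
- V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.
- M. Hardt and G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.
- H. Karimi, J. Nutini, and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.
- M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- D. McAllester. A PAC-Bayesian tutorial with a dropout bound. arXiv:1307.2118, 2013.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
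- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Oper. Res.*, 2015.
- N. Tishby, F. Pereira, and W. Bialek. The information bottleneck method. *Allerton*, 1999.
- L. Wan, M. Zeiler, S. Zhang, Y. LeCun, and R. Fergus. Regularization of neural networks using DropConnect. *ICML*, 2013.
- T. Wu and I. Fischer. Phase transitions for the information bottleneck in representation learning. *ICLR*, 2020.
- P. Yu, J. Li, and H. Huang. Dropout methods for bilevel training task. 2024.
- I. Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. arXiv:2605.30321, 2026.
- X. Zhang, H. Chen, B. Gu, T. Gong, and F. Zheng. Fine-grained analysis of stability and generalization for stochastic bilevel optimization. arXiv:2604.04090, 2026.
- S. Zhao, M. Milani Fard, H. Narasimhan, and M. Gupta. Metric-optimized example weights. *ICML*, 2019.
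- R. Zhou, C. Tian, and T. Liu. Stochastic chaining and strengthened information-theoretic generalization bounds. *ISIT*, 2022.

## A Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Split $[-1,1]$ into $2^l$ equal dyadic intervals. Let $[\lambda]_l$ replace each coordinate of $\lambda$ by the midpoint of its interval. Then $[\lambda]_0=0$ and $[\lambda]_l\to\lambda$. Each coordinate of $[\lambda]_l$ determines the same coordinate of $[\lambda]_{l-1}$ and differs from it by $2^{-l}$.

Draw $M$ and an integer $\ell\ge1$ with $\mathbb P(\ell=l)=2^{-l}$, independently of each other and of $\lambda$. Define

$$X=(\ell,M,M[\lambda]_\ell),\qquad a(X,w)=2^\ell\big(\nabla G(M[\lambda]_\ell,w)-\nabla G(M[\lambda]_{\ell-1},w)\big).$$

Then $\|a\|^2\le L^2\operatorname{tr}M$, which gives boundedness and the second moment bound. The expectation over $\ell$ telescopes, which gives the mean. Given $(\ell,M)$, the variable $X$ takes at most $2^{\ell\operatorname{tr}M}$ values. Hence $I(\lambda;X)\le(\mathbb E\ell)K\log2\le2K$. ∎

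*Proof of Lemma 2.* Let $\pi$ be the law of $\lambda$, restricted to its support. For a law $\nu$ of $\lambda$, write $\nu P$ for the resulting law of $X$. Choosing $U$ amounts to choosing a finite decomposition $\pi=\sum_uq_u\nu_u$ with $q_u>0$. For such a choice,

$$I(U;X)-\tau I(U;\lambda)=\sum_uq_uT(\nu_u),\qquad T(\nu):=D(\nu P\|\pi P)-\tau D(\nu\|\pi).\tag{5}$$

All density ratios here are at most $1/\min\pi$, so $T$ is continuous on the simplex. The convex hull of its graph is therefore compact, and some finite decomposition maximizes (5). Fix one. The trivial decomposition has value zero, so $\tau I(U;\lambda)\le I(U;X)$.

Fix $u$, and take all expectations conditionally on $U=u$. Let $f(\lambda)$ have mean zero, and put $\bar f(X)=\mathbb E[f\mid X]$. For small $s$, split $\nu_u$ into the two laws $(1\pm sf)\nu_u$ with equal weights. Their images are $(1\pm s\bar f)\,\nu_uP$. So (5) changes by

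$$q_u\big(\mathbb Eh(s\bar f)-\tau\mathbb Eh(sf)\big),\qquad h(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t)=\tfrac{t^2}2+O(t^4).$$

This change is nonpositive. Letting $s\to0$ gives $\mathbb E\bar f^2\le\tau\mathbb Ef^2$.

For scalar $a$, take $f=\mathbb E[a\mid\lambda]-\mathbb Ea$. Then

$$\mathbb Ef^2=\mathbb E[fa]=\mathbb E[\bar fa]\le(\tau\,\mathbb Ef^2\,\mathbb Ea^2)^{1/2},$$

so $\mathbb Ef^2\le\tau\mathbb Ea^2$. For vector-valued $a$, sum over the coordinates. ∎

## B Proof of Theorem 1

Take a grid of at most $(3/\delta)^d$ points in the cube such that every point of the cube is within sup-distance $\delta/2$ of the grid. Say that $z$ *serves* $\lambda$ if $\|\nabla\tilde G(\lambda,z)\|\le\delta L\sqrt K/2$. By (2), it suffices to serve every grid point.

Let $S$ be a nonempty subset of the grid, let $\lambda$ be uniform on $S$, and put $\tau=\delta^2/16$. By (3) and (4), there are $U$ and points $z(u)$ with

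$$I(U;\lambda)\le32K/\delta^2,\qquad\mathbb E\|\nabla\tilde G(\lambda,z(U))\|^2\le\delta^2L^2K/8.$$

By Markov's inequality, $z(U)$ serves $\lambda$ with probability at least $1/2$.

Let $q$ be the largest fraction of $S$ served by one point. If $U$ and $\lambda$ were independent, the same event would have probability at most $q$. Data processing for relative entropy gives $I(U;\lambda)\ge\frac12\log(1/q)-\log2$. Therefore

$$q\ge q_0:=\tfrac14e^{-64K/\delta^2}.$$

Now repeatedly pick a point that serves at least a fraction $q_0$ of the remaining grid points. This ends after at most $2q_0^{-1}d\log(3/\delta)$ steps. Since $\log(8\log(3/\delta))\le3K/\delta^2$, the theorem follows. ∎

## C Proofs of Proposition 1 and Theorem 2

*Proof of Proposition 1.* Assumption 2 at the point $w(\lambda')$, together with (2), gives

$$\|w(\lambda)-w(\lambda')\|\le\kappa\sqrt K\,\|\lambda-\lambda'\|_\infty.\tag{6}$$

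By continuity we may assume that $\Lambda$ is finite. Let $\lambda=\lambda(g)$ maximize $\langle g,w(\lambda)\rangle$. Put $J=1+\lfloor\log_4(d/K)\rfloor$, so that $4^J\ge d/K$ and $J\le\log(ed/K)$.

*Step 1: a sequence of observations.* Let $X$ be as in Lemma 1, and let $V_0$ be constant. For $j=1,\dots,J$, apply Lemma 2 with $\tau=4^{-j}$ conditionally on each value of $V_{j-1}$. Call the result $U_j$, and set $V_j=(V_{j-1},U_j)$.

We generate $U_j$ from $(\lambda,V_{j-1})$ with fresh randomness. Thus $V_j$ is independent of $(g,X)$ given $\lambda$, and the kernel from $\lambda$ to $X$ is unchanged by the conditioning. By the chain rule,

$$\sum_{j\le J}4^{-j}I(U_j;\lambda\mid V_{j-1})\le\sum_{j\le J}I(U_j;X\mid V_{j-1})=I(V_J;X)\le I(\lambda;X)\le2K.$$

Write $I_j=I(V_j;\lambda)$, which equals $\sum_{i\le j}I(U_i;\lambda\mid V_{i-1})$ for $j\le J$. Summing a geometric series gives

$$\sum_{j\le J}4^{-j}I_j\le3K.\tag{7}$$

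For $j>J$, set $V_j=(V_J,[\lambda]_j)$. Then $I_j\le I_J+jd$.

*Step 2: accuracy.* Let $\bar w_j=\mathbb E[w(\lambda)\mid V_j]$ and $e_j=\mathbb E\|w(\lambda)-\bar w_j\|^2$. We claim that $e_j\le4^{1-j}\kappa^2K$ for all $j\ge0$.

For $j=0$ and $j>J$, this follows from (6), because $V_j$ determines $\lambda$ up to sup-distance $2^{1-j}$. For $1\le j\le J$, Assumption 2 and (4) give

$$\operatorname{Var}(w(\lambda)\mid V_j=v)=\inf_z\mathbb E[\|w(\lambda)-z\|^2\mid V_j=v]\le4^{-j}\kappa^2K.$$

*Step 3: chaining.* The sequence $\bar w_j$ is a martingale, and it equals $w(\lambda)$ for large $j$. Its $j$th increment is a function of $V_j$ with second moment at most $e_{j-1}$. Also $I(g;V_j)\le I_j$. By Cauchy–Schwarz and (F3),

$$\mathbb E\langle g,w(\lambda)\rangle=\sum_{j\ge1}\mathbb E\big\langle\mathbb E[g\mid V_j],\bar w_j-\bar w_{j-1}\big\rangle\le4\sqrt2\,\kappa\sqrt K\sum_{j\ge1}2^{-j}\sqrt{I_j}.$$

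By (7), the terms with $j\le J$ in the last sum contribute at most $\sqrt{3JK}$. The others contribute at most

$$2^{-J}\sqrt{I_J}+\sum_{j>J}2^{-j}\sqrt{jd}\le\sqrt{3K}+2^{-J}\sqrt{(J+2)d}\le2\sqrt{3JK}.$$

The width is therefore at most $12\sqrt6\,\kappa K\sqrt J\le30\kappa K\sqrt J$. ∎

*Proof of Theorem 2.* Fix the sample, and let $\mathbf w(\lambda)=(w(\lambda;\eta_t))_{t\le N}$. This is the solution for the lower level function $\sum_tG(x,w_t;\eta_t)$. That function satisfies Assumptions 1(ii) and 2 with constants $L\sqrt N$ and $\mu$.

For a fixed $M$, the increments of the Gaussian process $\sum_tg_tF(M\lambda,w(\lambda;\eta_t);\eta_t)$ are dominated by those of

$$L_F\big(\sqrt N\langle g',M\lambda\rangle+\langle g'',\mathbf w(\lambda)\rangle\big),$$

where $g',g''$ are independent standard Gaussians. Moreover, $\mathbb E\sup_\lambda\langle g',M\lambda\rangle\le\sqrt{2/\pi}\operatorname{tr}M$. Apply (F1), move $\mathbb E_M$ outside the supremum, and apply (F2). This gives

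$$\mathbb E\sup_\lambda(\Phi-\hat\Phi)\le\frac{2L_FK}{\sqrt N}+\frac{\sqrt{2\pi}L_F}N\,\mathbb E\,\omega(\mathbf w(\Lambda)).\tag{8}$$

Proposition 1 bounds the last width by $30\sqrt N\kappa K\sqrt{\log(ed/K)}$, which proves the first claim.

For the second, let $\lambda^*$ minimize $\Phi$. Then $\mathbb E\hat\Phi(\hat\lambda)\le\mathbb E\hat\Phi(\lambda^*)=\Phi(\lambda^*)$. ∎

## D Proofs of Theorems 3 and 4

It suffices to construct lower levels whose constants $L_0,\mu_0$ are absolute. Indeed, with $s=\kappa\mu_0/L_0$, the function $(Ls/L_0)\,G(x,w/s)$ has constants $L,\mu$, and its solutions are multiplied by $s$.

### D.1 From separated trees to excess risk

**Lemma 3.** *Let $G$ be independent of $\eta$. Let $\Lambda$ be the set of leaves of a tree of depth $J$ in which every node of depth $j-1$ has $n_j$ children, where $25\le n_j\le e^{N}$. Suppose $\|w(\lambda)-w(\lambda')\|\ge\rho_j$ whenever the paths to $\lambda$ and $\lambda'$ first differ at depth $j$, where $0<\rho_{j+1}\le\rho_j/2$. Then there is an $L_F$-Lipschitz loss $F$ for which every learner has, under some distribution, expected excess risk at least*

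$$\frac{L_F}8\sum_j\rho_j\sqrt{\frac{\log n_j}{2N}}.$$

*Proof.* Let $\eta$ consist of one sign $\eta_v$ for each node $v$. Let $v_j(\lambda)$ be the ancestor of $\lambda$ at depth $j$. Define

$$F(w(\lambda);\eta)=-\frac{L_F}4\sum_j\rho_j\,\eta_{v_j(\lambda)}.$$

This is $L_F$-Lipschitz on the solution set. McShane's theorem extends it to all $w$ with the same constant.

Choose a leaf $\lambda^*$ uniformly. Let the signs be independent, with mean $\alpha_j=\sqrt{\log n_j/(2N)}$ at $v_j(\lambda^*)$ and mean zero elsewhere. If $v_1(\hat\lambda)\ne v_1(\lambda^*)$, the excess risk is $\frac{L_F}4\sum_j\rho_j\alpha_j$. We show that this happens with probability at least $1/2$.

Let $\mathbb E_0$ refer to unbiased signs. Let $R_\lambda$ be the likelihood ratio of the sample when $\lambda^*=\lambda$. If two paths share exactly their first $j$ nodes below the root, then

$$\mathbb E_0R_\lambda R_{\lambda'}=\prod_{i\le j}(1+\alpha_i^2)^N\le\prod_{i\le j}n_i^{1/2}.$$

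For two independent uniform leaves, this event has probability at most $\prod_{i\le j}n_i^{-1}$. Put $Z_v=|\Lambda|^{-1}\sum_{\lambda:v_1(\lambda)=v}R_\lambda$. Then

$$\mathbb P\big(v_1(\hat\lambda)=v_1(\lambda^*)\big)^2=\big(\mathbb E_0Z_{v_1(\hat\lambda)}\big)^2\le\mathbb E_0\sum_vZ_v^2\le\sum_{j=1}^J\prod_{i\le j}n_i^{-1/2}\le\frac14.\qquad∎$$

As a first application, take $G=\frac12\|w\|^2-\langle x,w\rangle$, so that $w(\lambda)=p\lambda$. Take $\Lambda$ from (F4). Lemma 3 with $J=1$ and $\rho_1=p\sqrt d$ gives, after rescaling, the lower bound $c_0L_F\kappa\,pd/\sqrt N$ with a strongly convex lower level. This proves Theorem 3 when $p$ is bounded below by an absolute constant.

### D.2 A sparse reading of the masked vector

Fix a smooth even function $\beta:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$. Let $C_\beta=\max|\beta'|\ge1$.

Given an integer $r\in[\frac1{2p},\frac1p]$, form $k=\lfloor d/r\rfloor$ groups of $r$ coordinates. Any remaining coordinates of $\lambda$ are set to 1 and ignored. Then $K/2\le k\le2K$ and $kr\ge d/2$. On each group $B$, define

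$$y(x)_B=\sum_{v\in\{\pm e_1,\dots,\pm e_r\}}\beta(4\|x_B-v\|)\,v.$$

The summands have disjoint supports. So $y$ is smooth and $4C_\beta$-Lipschitz, and it has at most one nonzero entry in each group.

For a sign vector $\lambda$, the block $y(M\lambda)_B$ equals $(M\lambda)_B$ if exactly one coordinate of $B$ is kept, and it is zero otherwise. Hence

$$\mathbb E\,y(M\lambda)=\theta\lambda,\qquad\theta=p(1-p)^{r-1},\qquad\tfrac1{2e}\le\theta r\le1.\tag{9}$$

This already shows the optimality claimed in Remark 2. For an integer $t\le1/p$, choose $r$ divisible by $t$, and split every group into $t$ equal cells. Let $A$ sum over each cell, and take $G=\frac12\|w\|^2-\langle Ay(x),w\rangle$, for which $L\le C$. By (F4), sign vectors that are constant on cells yield at least $e^{kt/8}$ minimizers at mutual distances at least $c_0\sqrt{K/t}$. For $\delta$ a small multiple of $t^{-1/2}$, each needs its own point of $\mathcal N$.

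### D.3 Proof of Theorem 3

Let $b\ge4$ be an even absolute constant, to be fixed in Step 4. Until then, the constants $C$ do not depend on $b$. By Appendix D.1, we may assume $p\le1/(4b)$.

Let $J$ be the largest integer with $4Jb^J\le1/p$, and put $m=\lceil\sqrt{2J}\rceil\le2J$. Let $r$ be the largest multiple of $2mb^J$ not exceeding $1/p$. We use the groups of Appendix D.2 for this $r$.

**Step 1: the set $\Lambda$.** Split each group into $b$ equal cells, and repeat this $J$ times. Level $j$ has $D_j=kb^j$ cells in total. Arrange the $b$ subcells of each cell in pairs.

A node of depth $j$ carries an integer-valued function $S_j$ on the cells of level $j$, with $|S_j|\le m$. The root carries $S_0=0$. Each node of depth $j-1$ has $n_j=\lfloor\exp(10^{-4}D_j)\rfloor$ children, generated independently as follows.

- In every cell where $|S_{j-1}|<m$, each pair of subcells receives increments $(z,-z)$, with an independent uniform sign $z$.
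- In the other cells, $z=0$.

Each child thus has a pattern $z\in\{0,\pm1\}^{D_j/2}$.

Along any path, the values $S_j$ at a uniformly random coordinate form a martingale with steps of size at most 1. Hence the average of $S_j^2$ is at most $J\le m^2/2$, and at most half of the cells have $|S_j|=m$. It follows that $D_j/4\le\|z\|^2\le D_j/2$.

For two distinct nodes of depth $j$, Hoeffding's inequality, applied conditionally on their parents, gives

$$\mathbb P(|\langle z,z'\rangle|>D_j/40)\le2e^{-D_j/1600}.$$

There are at most $\exp(4\cdot10^{-4}D_j)$ such pairs. Since $K$ is large, a union bound over all depths shows that some realization avoids all these events. Fix one.

To each leaf, assign a sign vector $\lambda$ whose average on every cell of level $J$ is $S_J/m$. This is possible because $2m$ divides the cell size. The average of $\lambda$ on a cell of level $j$ is then $S_j/m$. These vectors form $\Lambda$.

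Let $A_j$ have one row for each pair of cells of level $j$. The row computes the sum over the first cell minus the sum over the second. Then

$$\zeta_j(\lambda):=\theta A_j\lambda=\frac{2\theta r}{mb^j}\,z,$$

where $z$ is the pattern of $v_j(\lambda)$. Call these vectors the *codewords* of level $j$, and put

$$\varepsilon_j=\frac{\sqrt2\,\theta r}m\sqrt k\,b^{-j/2}.$$

Write $\hat c=c/\|c\|$. Distinct codewords $c,c'$ of level $j$ satisfy

$$\varepsilon_j/\sqrt2\le\|c\|\le\varepsilon_j,\qquad|\langle\hat c,\hat c'\rangle|\le\tfrac1{10},\qquad\|\hat c\|_\infty\le2/\sqrt{D_j}.\tag{10}$$

**Step 2: the lower level.** Let $\gamma=1/(64C_\beta)$ and $R=2+2C_\beta$. Fix a level $j$ and write $\varepsilon=\varepsilon_j$. For a codeword $c$, decompose $u\in\mathbb R^{D_j/2}$ as $u=t\hat c+u_c^\perp$, and define

$$B_c(u)=\beta\big(8(t-\|c\|)/\varepsilon\big)\,\beta\big(\|u_c^\perp\|/(\gamma\varepsilon)\big).$$

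On the support of $B_c$ we have $0.45\varepsilon\le t\le1.25\varepsilon$ and $\|u_c^\perp\|\le2\gamma\varepsilon$. By (10), these supports are disjoint, and they lie in $\{\|u\|<R\varepsilon\}$. Set

$$\psi_j(u)=\beta\Big(\frac{\|u\|}{R\varepsilon}\Big)u-\sum_cB_c(u)\,u_c^\perp,\qquad\chi_j(u)=\sum_cB_c\big(c+3(u-c)\big).$$

These smooth functions have the following properties.

(a) We have $\|\psi_j\|\le C\varepsilon$, $\|D\psi_j\|\le C$ and $0\le\chi_j\le1$. Also $\|\nabla\chi_j\|^2\le C(1-\chi_j)/\varepsilon^2$, because $1-\chi_j$ is nonnegative and its Hessian has norm at most $C/\varepsilon^2$.

(b) If $\chi_j(u)>0$, then some $B_c$ equals 1 near $u$, so $D\psi_j(u)=\hat c\hat c^\top$. If $\|u-c\|\le\gamma\varepsilon/3$ for a codeword $c$, then $\chi_j(u)=1$.

(c) Fix a codeword $\zeta$, and let $H(u)=u-D\psi_j(u)^\top\zeta$. If $\|u-\zeta\|\le\gamma\varepsilon/3$, then $H(u)=u-\zeta$. Otherwise $\|H(u)\|\ge\gamma\varepsilon/3$.

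To prove (c), note that the term $c=\zeta$ does not contribute to $\langle\zeta,\psi_j\rangle$. There are three cases.

- If $\|u\|\ge R\varepsilon$, then $\|H(u)\|\ge R\varepsilon-(1+2C_\beta)\varepsilon=\varepsilon$.
- If $u$ lies in the support of $B_c$ with $c\ne\zeta$, then
$$\langle H(u),\hat c\rangle=t-\langle\zeta,\hat c\rangle+(\partial_tB_c)\langle\zeta,u_c^\perp\rangle\ge(0.45-0.1-16\gamma C_\beta)\,\varepsilon=0.1\,\varepsilon.$$
- In all other cases, $H(u)=u-\zeta$.

For $w=(w_1,\dots,w_J)$, let $\Gamma_j=\prod_{i<j}\chi_i(w_i)$, and define

$$G(x,w)=\frac12\|w\|^2-\sum_{j=1}^J\Gamma_j\,\langle A_jy(x),\psi_j(w_j)\rangle.$$

For any vectors $s_j$, block $i$ of the gradient of $\sum_j\Gamma_j\langle s_j,\psi_j\rangle$ is

$$\Gamma_i\,D\psi_i^\top s_i+\Gamma_iQ_i\nabla\chi_i,\qquad Q_i=\sum_{j>i}\Big(\prod_{i<l<j}\chi_l\Big)\langle s_j,\psi_j\rangle.\tag{11}$$

**Step 3: Assumption 1(ii).** Put $\Delta=y(x)-y(x')$, and take $s_j=A_j\Delta$ in (11). The vector $\Delta$ has at most two nonzero entries in each group. Hence $\|s_j\|\le\sqrt2\|\Delta\|$, and $s_j$ has at most $2k$ nonzero entries.

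By (a), $|Q_i|\le C\varepsilon_i\|\Delta\|$. So the squared norms of the second terms in (11) sum to at most

$$C\|\Delta\|^2\sum_i\Gamma_i(1-\chi_i)=C\|\Delta\|^2\sum_i(\Gamma_i-\Gamma_{i+1})\le C\|\Delta\|^2.$$

Now consider the first terms. If $\chi_i>0$, then (b) and (10) bound the norm by

$$|\langle\hat c,s_i\rangle|\le2\sqrt{2k/D_i}\,\|s_i\|\le4b^{-i/2}\|\Delta\|.$$

At most one index has both $\chi_i=0$ and $\Gamma_i>0$, and it contributes at most $C\|\Delta\|$. Altogether,

$$\|\nabla G(x,w)-\nabla G(x',w)\|\le C\|\Delta\|\le C\|x-x'\|,$$

with a constant independent of $J$.

**Step 4: Assumption 2 and the PL inequality.** Fix $\lambda\in\Lambda$, and let $\zeta=(\zeta_j(\lambda))_{j\le J}$. By (9), block $i$ of $\nabla\tilde G(\lambda,w)$ is $w_i$ minus the expression (11) with $s_j=\zeta_j$. Now $|Q_i|\le C\varepsilon_i^2/b$, so the second term of (11) has norm at most $C\varepsilon_i/b$. Fix $b$ so large that this is at most $\gamma\varepsilon_i/6$.

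Let $j$ be the first index with $\|w_j-\zeta_j\|>\gamma\varepsilon_j/3$.

- For $i<j$, we have $\Gamma_i=\chi_i=1$ and $\nabla\chi_i=0$. By (c), block $i$ equals $w_i-\zeta_i$.
- We have $\Gamma_j=1$. By (c) and the choice of $b$, block $j$ has norm at least $\gamma\varepsilon_j/6$.
- For $i\ge j$, block $i$ differs from $w_i-\zeta_i$ by at most $C\varepsilon_i$.

Therefore

$$\|\nabla\tilde G-(w-\zeta)\|\le C\varepsilon_j\le C\min\{\|\nabla\tilde G\|,\|w-\zeta\|\}.$$

If there is no such $j$, then $\nabla\tilde G=w-\zeta$. In both cases,

$$c_0\|w-\zeta\|\le\|\nabla\tilde G(\lambda,w)\|\le C\|w-\zeta\|.$$

The function $\tilde G(\lambda,\cdot)$ is coercive, and $\zeta$ is its only stationary point. So $w(\lambda)=\zeta$, and Assumption 2 holds. Integrating the upper bound along a segment gives $\tilde G-\min\tilde G\le C\|w-\zeta\|^2\le C\|\nabla\tilde G\|^2$, which is the PL inequality.

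**Step 5: the excess risk.** By (10), Lemma 3 applies with $\rho_j=\varepsilon_j/2$. Moreover,

$$\sum_{j=1}^J\varepsilon_j\sqrt{\log n_j}\ \ge\ c_0\sum_{j=1}^J\frac{\sqrt k\,b^{-j/2}}m\sqrt{kb^j}\ =\ c_0\frac{Jk}m\ \ge\ c_0K\sqrt J.$$

Since $J\ge c_0\log(e/p)$, rescaling completes the proof. ∎

### D.4 Proof of Theorem 4

*Upper bound.* Add the growth inequality for $\lambda$ at $w(\lambda')$ to the one for $\lambda'$ at $w(\lambda)$. By (2),

$$\mu\|w(\lambda)-w(\lambda')\|^2\le L\sqrt p\,\|\lambda-\lambda'\|\,\|w(\lambda)-w(\lambda')\|.$$

So $\lambda\mapsto\mathbb E_MF(M\lambda,w(\lambda;\eta);\eta)$ is $L_F(1+\kappa)\sqrt p$-Lipschitz. Now apply (F1) and (F2), using $\omega([-1,1]^d)=d\sqrt{2/\pi}$.

*Lower bound.* Use Appendix D.2 with $r=\lfloor1/p\rfloor$. By (F4), choose $\Lambda\subseteq\{\pm1\}^{kr}$ with $|\Lambda|\ge e^{kr/8}$ and $\langle c,c'\rangle\le kr/2$ for distinct $c,c'$. In $\mathbb R^\Lambda$, put

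$$w_c=10\sqrt k\,e_c,\qquad\beta_c(w)=\beta(\|w-w_c\|/\sqrt k).$$

The functions $\beta_c$ have disjoint supports. Fix $c_*\in\Lambda$, and define

$$h(w)=\frac12\sum_c\beta_c\|w-w_c\|^2+\frac12\Big(1-\sum_c\beta_c\Big)\|w-w_{c_*}\|^2,\qquad G(x,w)=h(w)-\frac1{\theta r}\sum_c\beta_c(w)\langle y(x),c\rangle.$$

We have $\|\nabla\beta_c\|\le C_\beta/\sqrt k$ and $|\langle y(x)-y(x'),c\rangle|\le\sqrt{2k}\,\|y(x)-y(x')\|$. So Assumption 1(ii) holds with an absolute constant.

Let $\varrho(w)=\min_c\|w-w_c\|$. Then $h\ge\varrho^2/2$ and $h(w_c)=0$. By (9),

$$\tilde G(\lambda,w)=h(w)-\frac1r\sum_c\beta_c(w)\langle\lambda,c\rangle,\qquad\tilde G(\lambda,w_\lambda)=-k.$$

If $\|w-w_\lambda\|\le2\sqrt k$, then $\tilde G+k\ge\frac12\|w-w_\lambda\|^2$. Otherwise $\tilde G+k\ge(\varrho^2+k)/2$, while $\|w-w_\lambda\|\le\varrho+15\sqrt k$. Thus $w(\lambda)=w_\lambda$, and quadratic growth holds with an absolute constant.

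Apply Lemma 3 with $J=1$, $\rho_1=\sqrt k$ and $\log n_1\ge d/16$. After rescaling, the excess risk is at least $c_0L_F\kappa\sqrt{Kd/N}=c_0L_F\kappa\sqrt p\,d/\sqrt N$. ∎
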